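# A Short Proof that the Laakso Graph Embeds in the Plane with Distortion $O(\sqrt{\log n})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neiman proved that the level $m$ Laakso graph, which has $n=\Theta(6^m)$ vertices, embeds into three dimensional Euclidean space with distortion $O(\sqrt m)$. We give a short, self-contained proof by induction on $m$. It uses only two dimensions and gives distortion at most $8\sqrt m$.

## 1 Introduction

This note concerns the number of dimensions needed for a good Euclidean embedding of the Laakso graph. A map $f$ from a metric space $(X,d)$ to a normed space has distortion at most $C$ if for some $c>0$ and all $x,y\in X$,

$$c\cdot d(x,y)\le \|f(x)-f(y)\|\le Cc\cdot d(x,y)\,.$$

The Laakso graphs $G_m$, defined in Section 2, were introduced by Lang and Plaut [LP01] as a variant of a construction of Laakso [Laa02]. Their doubling constants are bounded, yet every embedding of $G_m$ into $\ell_2$ has distortion $\Omega(\sqrt m)$ [LP01, GKL03].

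**Low Dimensional Embeddings:** Neiman [Nei16, Theorem 1] matched this lower bound in three dimensions. His estimates give distortion $384\sqrt m$, and he suggested in a footnote that two dimensions might be enough. We reprove his theorem in the following stronger form. (His separate results on embeddings into $\ell_\infty$ are not treated here.)

**Theorem 1.** *For every integer $m\ge1$, the shortest path metric of $G_m$ embeds into the Euclidean plane, and hence into $\ell_2^3$, with distortion at most $8\sqrt m$.*

Section 3 contains the proof, which uses no outside results. We are not aware of an earlier proof of the planar statement.

**The Argument:** As in [Nei16], every cycle of the construction is drawn as a thin rhombus, and the task is to show that the finer levels do not cancel the separation created by a coarser one. The proof in [Nei16] labels vertices by strings and first treats pairs at equal distance from an endpoint of the graph. For such a pair it locates two critical levels, and tracks the distance to a separating line through all later levels. A third coordinate and a further reduction handle the remaining pairs.

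We replace these steps by an estimate on a single vertex. The graph consists of six blocks glued at six junctions. If the rhombi have slope $\epsilon$, then the top level of the drawing separates vertices $x,y$ of different blocks by at least about $\epsilon\cdot d(x,y)$. All finer levels together move a vertex by at most about $\epsilon/2$ times *its distance to the nearest junction*. Every path from $x$ to $y$ meets a junction, so about half of the separation survives. The labels, the critical levels, the reduction and the third coordinate are no longer needed.

**Related Work:** Our map is a self-similar version of the planar part of Neiman's map, and the expansion bound (Lemma 1) is his argument. What is new is the contraction bound. Planar fractal drawings of such graphs go back to [Laa02]. Li [Li16] analyzed a planar drawing of a ten-edge variant by means of nested convex hulls, in order to embed it into the Heisenberg group. Like us, he concentrates on pairs in different top level blocks, and distinguishes pairs in series from pairs in parallel.

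## 2 Preliminaries

The graph $G_0$ is one edge of length $1$, directed from $a$ to $b$. For $k\ge1$, take the graph of Figure 1 and replace each edge $pq$ by a copy of $G_{k-1}$ scaled by $1/4$, gluing the copy's $a$ to $p$ and its $b$ to $q$. The result is $G_k$. Equivalently, $G_k$ arises from $G_0$ by $k$ rounds of substituting Figure 1 for every edge. Its edges have length $4^{-k}$, and $d$ denotes its shortest path metric, with directions ignored.

```
              u
            /   \
    a --- s       t --- b
            \   /
              v
```

Figure 1: The graph $G_1$. Edges are directed from left to right.

We call the six copies *blocks*, and $a,s,u,v,t,b$ *junctions*. The blocks $as,tb$ are *outer*, $su,ut$ are *upper*, and $sv,vt$ are *lower*. For $x$ in a given block, $x'$ is the corresponding vertex of $G_{k-1}$.

Let $g(x)=d(a,x)$. By induction on $k$, every vertex lies on a directed path from $a$ to $b$, $g(b)=1$, and $g$ increases by $4^{-k}$ along every edge. Hence

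$$d(x,y)=|g(x)-g(y)|\quad\text{whenever $x,y$ lie on a common directed path.}\tag{1}$$

Let $r(x)=\min\{g(x),1-g(x)\}$ be the distance from $x$ to $\{a,b\}$. For $k\ge 1$, let $\rho(x)$ be the distance from $x$ to the nearest junction. A path can leave a block only through its two junctions, so $\rho(x)=r(x')/4$.

## 3 Embedding the Laakso Graph in the Plane

Identify the plane with $\mathbb C$. Fix $m\ge1$, and set $\epsilon=1/(2\sqrt m)$ and $\mu=\sqrt{1+\epsilon^2}$. For $0\le k\le m$,

$$1\le\mu^k\le e^{m\epsilon^2/2}=e^{1/8}\le 8/7\,.\tag{2}$$

### 3.1 Construction

We begin with the top level of the drawing. On $G_k$ with $k\ge1$, define

$$h(x)=\begin{cases}0&\text{in the outer blocks,}\\ r(x)-1/4&\text{in the upper blocks,}\\ 1/4-r(x)&\text{in the lower blocks,}\end{cases}\qquad\qquad \phi(x)=g(x)+i\epsilon h(x)\,.$$

In an upper or lower block, $x$ is at distance $|h(x)|$ from the block's junction in $\{s,t\}$, and at distance $1/4-|h(x)|$ from its junction in $\{u,v\}$.

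On each block $h$ is an affine function of $g$, so $\phi$ flattens the block $pq$ into a segment:

$$\phi(x)=\phi(p)+z_{pq}\cdot g(x'),\qquad\text{where } z_{pq}=\phi(q)-\phi(p)\in\Big\{\frac14,\ \frac{1\pm i\epsilon}4\Big\}\,.\tag{3}$$

In particular $1/4\le|z_{pq}|\le\mu/4$. The embedding $f_k:V(G_k)\to\mathbb C$ replaces each segment by a similar copy of the previous embedding. Let $f_0=g$, and for $k\ge1$ and $x$ in the block $pq$ let

$$f_k(x)=\phi(p)+z_{pq}\cdot f_{k-1}(x')\,.\tag{4}$$

Inductively $f_{k-1}(a)=0$ and $f_{k-1}(b)=1$, so $f_k$ equals $\phi$ at each junction, whichever block is used. Thus $f_k$ is well defined, and again $f_k(a)=0$, $f_k(b)=1$.

### 3.2 Expansion Bound

**Lemma 1.** *For $0\le k\le m$ and $x,y\in V(G_k)$, $\ |f_k(x)-f_k(y)|\le\frac87\, d(x,y)$.*

*Proof.* By (4) and induction, the endpoints of an edge of $G_k$ are mapped to points at distance at most $\mu^k4^{-k}$. Sum along a shortest path and apply (2). □

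### 3.3 Contraction Bound

The first claim says that the top level separates vertices of different blocks.

**Claim 2.** *If $k\ge1$ and no block of $G_k$ contains both $x$ and $y$, then $|\phi(x)-\phi(y)|\ge\frac{\epsilon}{\mu}\, d(x,y)$.*

*Proof.* Write $\Delta g=|g(x)-g(y)|$ and $\Delta h=|h(x)-h(y)|$. By Cauchy–Schwarz,

$$\epsilon(\Delta g+\Delta h)\le\sqrt{\epsilon^2+1}\cdot\sqrt{(\Delta g)^2+(\epsilon\Delta h)^2}=\mu\,|\phi(x)-\phi(y)|\,,$$

so it suffices to show that $d(x,y)\le\Delta g+\Delta h$. If $x,y$ lie on a common directed path, this follows from (1).

Otherwise one of them is in an upper block and the other is in a lower block, so $\Delta h=|h(x)|+|h(y)|$. By symmetry assume $|h(x)|\le|h(y)|$, and let $w\in\{s,t\}$ be the junction in the block of $x$. Since $y$ lies on a directed path from $s$ to $t$, (1) gives $d(w,y)=|g(w)-g(y)|\le|h(x)|+\Delta g$. Adding $d(x,w)=|h(x)|$ yields $d(x,y)\le\Delta g+2|h(x)|\le\Delta g+\Delta h$. □

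The second claim bounds the combined effect of all finer levels.

**Claim 3.** *For $k\ge1$ and $x\in V(G_k)$, $\ |f_k(x)-\phi(x)|\le\frac{\epsilon\mu^k}{2}\,\rho(x)$.*

*Proof.* We prove this by induction, together with

$$|f_k(x)-g(x)|\le\frac{\epsilon\mu^k}{2}\,r(x)\,,\tag{5}$$

which holds for $k=0$ because $f_0=g$. Let $k\ge1$. Subtracting (3) from (4) and using (5) for $k-1$ gives the claim for $k$:

$$|f_k(x)-\phi(x)|=|z_{pq}|\cdot|f_{k-1}(x')-g(x')|\le\frac\mu4\cdot\frac{\epsilon\mu^{k-1}}2\,r(x')=\frac{\epsilon\mu^k}2\,\rho(x)\,.$$

Next, $2|h(x)|+\rho(x)\le r(x)$. Indeed, in an outer block $h=0$ and $\rho\le r$, while in the other blocks $r=1/4+|h|$ and $\rho\le1/4-|h|$. As $|\phi-g|=\epsilon|h|$ and $\mu\ge 1$, we obtain (5) for $k$:

$$|f_k(x)-g(x)|\le\epsilon|h(x)|+\frac{\epsilon\mu^k}2\,\rho(x)\le\frac{\epsilon\mu^k}2\,r(x)\,.\qquad\square$$

**Lemma 4.** *For $0\le k\le m$ and $x,y\in V(G_k)$, $\ |f_k(x)-f_k(y)|\ge\frac{2\epsilon}7\,d(x,y)$.*

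*Proof.* We use induction on $k$, the case $k=0$ being clear. If some block contains both $x$ and $y$, then $d(x,y)\le d(x',y')/4$, and by (4),

$$|f_k(x)-f_k(y)|\ge\frac14\,|f_{k-1}(x')-f_{k-1}(y')|\ge\frac{2\epsilon}7\cdot\frac{d(x',y')}4\ge\frac{2\epsilon}7\,d(x,y)\,.$$

Otherwise a shortest path from $x$ to $y$ meets a junction, so $\rho(x)+\rho(y)\le d(x,y)$. By the triangle inequality and Claims 2 and 3,

$$\begin{aligned}|f_k(x)-f_k(y)|&\ge\frac\epsilon\mu\,d(x,y)-\frac{\epsilon\mu^k}2\big(\rho(x)+\rho(y)\big)\\ &\overset{(2)}{\ge}\Big(\frac78-\frac47\Big)\epsilon\cdot d(x,y)\ \ge\ \frac{2\epsilon}7\,d(x,y)\,.\qquad\square\end{aligned}$$

By Lemmas 1 and 4, $f_m$ has distortion at most $\frac87\cdot\frac7{2\epsilon}=8\sqrt m$. This proves Theorem 1.

**Remark.** The plane cannot be replaced by the line. The graph $G_m$ has diameter $1$ and more than $4\cdot6^{m-1}$ vertices, any two of which are at distance at least $4^{-m}$. Its image under a non-contracting map to $\mathbb R$ therefore has diameter at least $(3/2)^{m-1}$, and the distortion is at least as large.
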